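# Decision-Focused Learning without the Prediction–Decision Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-focused learning (PFL) trains a model to be accurate, and decision-focused learning (DFL) trains it to induce good decisions. The two training gradients often conflict, and methods that combine them guarantee only a Pareto stationary point. We prove that the trade-off can be removed. Given any PFL model and any DFL model, one proximal step with one scalar parameter gives a single model that predicts at least as well as the first and decides at least as well as the second. Outside two endpoint cases, it is strictly better on both counts. This holds in every dimension and under arbitrary misspecification, whenever the objective is affine in the unknown parameter. With $N$ validation samples, we lose no decision quality and add only $O(\log(1/\delta)/N)$ to the prediction loss, with probability $1-\delta$. Over $T$ adversarial rounds, a total excess decision loss of $\epsilon$ costs $\log(\sqrt T/\epsilon)$ in total prediction loss, to leading order. We prove that both prices are optimal and that the affine structure is necessary.

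## 1 Introduction

We consider a model that maps features $x$ to a prediction $\hat y$ of an unknown parameter $y$, followed by a solver that returns a decision

$$\hat a\in S(\hat y):=\arg\min_{a\in\mathcal A} f(a,\hat y). \tag{1}$$

Such a model has two natural scores: the prediction loss $\mathcal L_{pred}$, which compares $\hat y$ with $y$, and the decision loss $\mathcal L_{dec}$, which is the true cost of $\hat a$.

Prediction-focused learning (PFL) minimizes the first score, and decision-focused learning (DFL) minimizes the second. In a misspecified model class, the two minimizers can be far apart. PFL may then choose poor decisions, while DFL may produce forecasts that are useless for any other purpose.

Jeon et al. (2025) observed that the two gradients frequently form an obtuse angle. They proposed to guide DFL along the bisector of this angle and analyzed convergence to Pareto stationarity. More recently, Lee, Jin, and Lee (2026) asked whether low regret has to be paid for with accuracy at all.

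The available guarantees leave three gaps. First, Pareto stationarity is weak: the PFL solution already satisfies it, however bad its decisions are. Second, no update rule can match both PFL and DFL if the class contains no such model. Third, calibration methods can leave the class, but their general guarantees allow an error of order $N^{-1/2}$ or larger in decision quality.

In this paper, we apply the guidance to the outputs of the two models. We construct a one-parameter family along which the label cancels from a weighted sum of the two excess losses. Any accuracy that is lost is therefore gained as decision quality, and conversely. It remains to choose one scalar so that neither is lost.

Our contributions are as follows.

- We prove that one proximal step matches PFL in prediction and DFL in decision simultaneously, for arbitrary base models.
- We obtain a training rule under which **both** gradients tend to zero, whatever the angle between them.
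- We learn the scalar from $N$ samples with **zero** excess decision loss and excess prediction loss $O(\log(1/\delta)/N)$. This rate is optimal.
- For adversarial data, we determine the optimal trade-off between the two regrets, including its leading constant.
- We show that a trade-off is unavoidable when cost differences between actions are not affine in $y$.

## 2 Related Works

**Decision-Focused Learning.** DFL models are trained by differentiating through a solver (Donti, Amos, and Kolter 2017; Wilder, Dilkina, and Tambe 2019) or by minimizing a surrogate (Elmachtoub and Grigas 2022). Our results apply to the output of any such method.

The closest work in this area is Lee, Jin, and Lee (2026). They refit a DFL model within the cones that preserve its decisions. On the correction sample, the result is at least as accurate as the original DFL model. We compare with the accuracy of an arbitrary PFL model, and do so out of sample. Section 4 shows that this cannot be achieved in general while keeping the decisions fixed.

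**Gradient Perturbing Methods.** MGDA (Désidéri 2012), PCGrad (Yu et al. 2020) and bisector rules (Katrutsa et al. 2020; Jeon et al. 2025) merge gradients in parameter space. Hu, Ho, and Yu (2026) give a general framework for such rules. All of them stay in the given class, so none can pass its Pareto front.

**Forecasting for Several Losses.** Decision calibration and omniprediction seek one predictor that serves many losses (Zhao et al. 2021; Gopalan et al. 2022; Farina and Perdomo 2026). Du, Ngo, and Wu (2024) reconcile two predictors by repeated calibration, up to prescribed tolerances.

Chernov and Vovk (2009) obtain constant regret against experts who are scored by different proper losses, provided that all these losses are mixable. The decision loss of a discrete problem is generally not mixable. Frongillo et al. (2026) and Liu, Luo, and Ratliff (2026) combine fast rates for well-behaved losses with guarantees for general bounded losses, for which the benchmark rate is $\sqrt T$. For a single bounded loss, constant regret to one expert is compatible with regret $O(\sqrt{T\log T})$ to another (Sani, Neu, and Lazaric 2014). To our knowledge, the zero-loss guarantee of Theorem 3.6 and the logarithmic trade-off of Theorem 3.7 are new.

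We use several known ideas. Proximal maps are due to Moreau (1965). A gain that does not depend on the outcome also appears in quasi-arithmetic pooling under a single scoring rule (Neyman and Roughgarden 2023). Our online analysis combines the exponential potential of Chernov and Vovk (2009) with a random walk potential in the style of Cover (1965).

## 3 Methodology

We first fix the setting and identify the cancellation behind our method. We then define the method and state its guarantees.

### 3.1 Problem Settings

Let $\mathcal A\subseteq\mathbb R^n$ be nonempty, closed and convex, and let

$$f(a,y)=\langle y,a\rangle+\Omega(a), \tag{2}$$

where $\Omega:\mathcal A\to\mathbb R$ is convex and continuous. This includes linear programs and mean-variance portfolios.

A discrete problem, such as a knapsack, is represented by the convex hull of its solutions. A point of $S(\hat y)$ is then a lottery over solutions that are all optimal for $\hat y$. Appendix B explains how to implement it with any exact solver.

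The pair $(x,y)$ has an arbitrary distribution with $\mathbb E\|y\|^2<\infty$. A **model** is a pair $M=(\hat y,\hat a)$ of square-integrable functions of $x$ satisfying (1). Thus its decision must be optimal for its own prediction. A randomized model may also use an independent random seed. The losses are

$$\mathcal L_{pred}(M)=\tfrac12\mathbb E\|\hat y-y\|^2,\qquad \mathcal L_{dec}(M)=\mathbb E f(\hat a,y).$$

We are given two models, $M_P=(y_P,a_P)$ and $M_D=(y_D,a_D)$. We think of them as the results of PFL and DFL, but assume nothing about how they were trained.

### 3.2 Observation on $\mathcal L_{pred}$ and $\mathcal L_{dec}$

On a single instance, compare the prediction of a candidate $(\hat y,\hat a)$ with $y_P$, and its decision with $a_D$:

$$
\begin{aligned}
\delta_{pred}&:=\tfrac12\|\hat y-y\|^2-\tfrac12\|y_P-y\|^2
=\langle \hat y-y,\ \hat y-y_P\rangle-\tfrac12\|\hat y-y_P\|^2,\\
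\delta_{dec}&:=f(\hat a,y)-f(a_D,y)
=-\langle \hat y-y,\ \hat a-a_D\rangle-\big[f(a_D,\hat y)-f(\hat a,\hat y)\big].
\end{aligned}\tag{3}
$$

The bracket is nonnegative by (1). The label enters both lines through the same residual $\hat y-y$, with opposite signs. Hence it cancels from a positive combination of the two lines whenever $\hat y-y_P$ is a positive multiple of $\hat a-a_D$.

### 3.3 Proximally Guided Decision-Focused Learning

For $0<\lambda<\infty$, define the **guided model** $M_\lambda=(y_\lambda,a_\lambda)$ at each $x$ by

$$a_\lambda:=\arg\min_{a\in\mathcal A}\Big\{f(a,y_P)+\frac\lambda2\|a-a_D\|^2\Big\},\qquad y_\lambda:=y_P+\lambda(a_\lambda-a_D). \tag{4}$$

The PFL prediction moves the DFL decision, and that displacement in turn corrects the prediction. Evaluating (4) takes one strongly convex program and no derivative of the solver. When $\Omega=0$, the decision $a_\lambda$ is the projection of $a_D-y_P/\lambda$ onto $\mathcal A$.

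The family has limits at both ends. The model $M_0$ keeps $y_P$ and breaks ties toward $a_D$. The model $M_\infty$ keeps $a_D$ and uses the prediction nearest to $y_P$ for which $a_D$ is optimal.

To choose $\lambda$ from data, write $u_\lambda=y_\lambda-y_P$. Take $N$ i.i.d. samples, independent of the base models, and compute

$$\widehat H(\lambda)=\frac1N\sum_{i=1}^N\Big(\langle y_i-y_P(x_i),u_\lambda(x_i)\rangle-\tfrac34\|u_\lambda(x_i)\|^2\Big). \tag{5}$$

Given $\tau>0$, let $\hat\lambda$ be the smallest solution of $\widehat H(\lambda)=-\tau$. Set $\hat\lambda=\infty$ if there is none.

### 3.4 Theoretical Analysis

We start with the guarantee for a known distribution, then treat finite samples and adversarial data, and finish with a converse. The proofs are in Appendix A.

**Definition 3.1 (Utopia Point).** A model $M$ *attains the utopia point* of $(M_P,M_D)$ if

$$\mathcal L_{pred}(M)\le\mathcal L_{pred}(M_P)\quad\text{and}\quad\mathcal L_{dec}(M)\le\mathcal L_{dec}(M_D).$$

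If $M_P$ and $M_D$ minimize their respective losses over a class, such a model weakly dominates the entire Pareto front of that class.

**Proposition 3.2 (Label Cancellation).** The family (4) extends continuously to $\lambda\in[0,\infty]$, and each $M_\lambda$ is a model. For $0<\lambda<\infty$, every $x$ and every $y\in\mathbb R^n$,

$$\delta_{pred}+\lambda\,\delta_{dec}\le-\tfrac12\|u_\lambda\|^2. \tag{6}$$

**Theorem 3.3 (Attainment of the Utopia Point).** For every distribution and all models $M_P,M_D$, some $M_\lambda$ with $\lambda\in[0,\infty]$ attains the utopia point. If neither $M_0$ nor $M_\infty$ attains it, then some $\lambda\in(0,\infty)$ makes both inequalities strict.

The theorem can also merge two gradient steps. Suppose that $\Omega$ is strongly convex, so a model is determined by its prediction. Let $\Phi(x)\in\mathbb R^{n\times d}$ be a bounded feature matrix. For $i\in\{pred,dec\}$, let $\nabla\mathcal L_i(\hat y)$ be the gradient of $\theta\mapsto\mathcal L_i(\hat y+\Phi\theta)$ at $\theta=0$.

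**Corollary 3.4 (Joint Stationarity).** Assume that these functions of $\theta$ have $L_i$-Lipschitz gradients for every $\hat y$. Obtain $\hat y_{k+1}$ by applying Theorem 3.3 to the two models $\hat y_k-\Phi\nabla\mathcal L_i(\hat y_k)/L_i$. Then both losses are nonincreasing, both gradients tend to zero, and

$$\min_{k<T}\ \max_i\|\nabla\mathcal L_i(\hat y_k)\|=O(1/\sqrt T).$$

Each loss receives the full decrease of its own gradient step, even when the two gradients are exactly opposite. The cost is one additional layer (4) per iteration.

The next result concerns decision quality alone. Let $\bar y=\mathbb E[y\mid x]$, and suppose that a model $\bar M=(\bar y,\bar a)$ exists. It minimizes both losses over all models.

**Proposition 3.5 (Product of Errors).** Suppose that $e_P=\bar y-y_P$ and $e_D=a_D-\bar a$ are nonzero in $L^2$, and let $\phi$ be their angle in $L^2$. For $\lambda=\|e_P\|_{L^2}/\|e_D\|_{L^2}$,

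$$\mathcal L_{dec}(M_\lambda)-\mathcal L_{dec}(\bar M)\le\|e_P\|_{L^2}\,\|e_D\|_{L^2}\cos^2(\phi/2).$$

Thus two poor base models can yield nearly optimal decisions if their errors are nearly opposite. This value of $\lambda$ may differ from the one in Theorem 3.3.

We now turn to the price of not knowing the distribution. Put $s(\lambda)=\mathbb E\|u_\lambda\|^2$, with $s(\infty)/\infty=0$.

**Theorem 3.6 (Optimal Finite-Sample Guarantee).**

**(a)** There is a universal constant $C_0$ with the following property. Suppose that $\|y-y_P\|\le B$ and $\|y_D-y_P\|\le B$ almost surely. For $\delta\in(0,1)$, use $\tau=C_0B^2\log(2/\delta)/N$ to select $\hat\lambda$. With probability at least $1-\delta$,

$$
\begin{aligned}
\mathcal L_{dec}(M_{\hat\lambda})&\le\mathcal L_{dec}(M_D)-\frac{s(\hat\lambda)}{8\hat\lambda},\\
\mathcal L_{pred}(M_{\hat\lambda})&\le\mathcal L_{pred}(M_P)-\frac{s(\hat\lambda)}8+\frac{2C_0B^2\log(2/\delta)}N.
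\end{aligned}
$$

**(b)** Let $\mathcal A=[0,1]$, $f(a,y)=ay$, $B=3/2$, $\delta\le1/8$ and $N\ge\log\frac1{4\delta}$. Suppose that on every such instance, with probability at least $1-\delta$, a procedure returns a possibly randomized model with excess decision loss at most $0$ and excess prediction loss at most $\gamma$. Then

$$\gamma\ge\frac1{8N}\log\frac1{4\delta}.$$

The decision bound has no statistical error term. Given $B$, neither bound depends on the dimension, the size of $\mathcal A$, or the complexity of the base models.

Next we drop the distributional assumption. In round $t$, two arbitrary learners announce pairs $(y_P,a_P)$ and $(y_D,a_D)$ satisfying (1). We announce such a pair too, and an adversary then chooses a label with $\|y\|\le1$. We normalize the objective so that $|f(a,y)-f(a',y)|\le1$ for these labels. Let $R^{pred}_t$ and $R^{dec}_t$ be the sums of the quantities (3) over the first $t$ rounds.

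**Theorem 3.7 (Optimal Online Trade-off).** Let $\epsilon>0$ and $\Lambda=\log(\sqrt T/\epsilon)$.

**(a)** There is a rule for choosing $\lambda$ in each round such that, for all $t$,

$$R_t^{dec}\le\epsilon\big(1-\exp R_t^{pred}\big).$$

In particular, $R_t^{dec}<\epsilon$ and $R_t^{pred}\le\log(1+t/\epsilon)$.

**(b)** If $T$ is known and $\Lambda\ge1$, there is a rule with

$$R_T^{dec}\le\epsilon,\qquad R_T^{pred}\le\Lambda+\tfrac12\log\Lambda+2.$$

**(c)** Let $\mathcal A=[0,1]$, $f(a,y)=ay$ and $2\le\Lambda\le T^{1/4}$. Every learner that guarantees $R_T^{dec}\le\epsilon$ on all sequences has, on some sequence,

$$R_T^{pred}\ge\Lambda-2\log\Lambda-8.$$

This includes randomized learners, with both regrets averaged over their random choices.

For fixed $\epsilon$, the optimal price of matching the decisions of any DFL learner is therefore $(\frac12+o(1))\log T$ in total prediction loss.

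Finally, we show that the form (2) is needed.

**Theorem 3.8 (Necessity of Affine Costs).** Consider finitely many actions $z$, with costs $f(z,\cdot)$ that are real analytic on an open convex set $\mathcal Y\subseteq\mathbb R^n$. Assume that each action is uniquely optimal somewhere in $\mathcal Y$. If some difference $f(z,\cdot)-f(z',\cdot)$ is not affine, then there are a finitely supported distribution and two constant models whose utopia point is not attained by any model, even a randomized one.

If all differences are affine, subtracting a term that does not depend on the action puts the problem in the setting of Appendix B. So Theorems 3.3 and 3.8 give an exact dichotomy for these problems.

Budget allocation with two of at least three websites falls on the negative side, because its costs contain products of click-through rates. It moves to the positive side if these products are included in the predicted vector.

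## 4 Examples and Results

We illustrate the theory on two problems that can be solved by hand.

### 4.1 Example Settings

- **Portfolio Optimization.** There are two assets, with negated returns $y=(1,-1)$.

  *Prediction:* The class consists of $\hat y=(\theta,\theta)$.

  *Optimization:* Minimize $\langle\hat y,a\rangle+a_1^2/6+a_2^2/2$ over $\mathbb R^2$.

- **Item Selection.** The pair $(x,y)$ is $(1,1)$ or $(2,-3/4)$, with equal probability.

  *Prediction:* The class consists of $\hat y=\theta x$, with a fixed rule for ties.

  *Optimization:* Minimize $a\hat y$ over $[0,1]$.

We report the prediction loss and the regret, which is the decision loss minus its value under perfect information.

### 4.2 Results

| Method | Portfolio $\mathcal L_{pred}$ | Portfolio regret | Selection $\mathcal L_{pred}$ | Selection regret |
|---|---|---|---|---|
| PFL optimum | 1 | 2 | 0.3781 | 0.5 |
| DFL optimum | 1.25 | 1.5 | $\ge 0.3906$ | 0.375 |
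| $M_\infty$ | 1.25 | 1.5 | 0.3906 | 0.375 |
| Guided model | **0.9766** | **1.3672** | **0.3725** | **0.3333** |

The guided model uses $\lambda=1$ for the portfolio and $\lambda=0.15$ for selection. In both problems it beats every member of the class on both losses.

In the portfolio problem, the two gradients are opposite for all $\theta\in(0,1/2)$, so no common descent direction exists in the class. Averaging the two predictions also stays in the class. Moreover, the solver is injective, so a correction that preserves the DFL decisions cannot change the prediction at all.

## 5 Conclusion

For objectives that are affine in the unknown parameter, the conflict between prediction and decision losses comes from the model class, and one proximal layer removes it. We determined the price of tuning this layer for i.i.d. and adversarial data, and showed that nonaffine costs create a real trade-off.

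The method has two limitations. First, it needs both base models and does not make the DFL model easier to train. Second, on discrete problems it randomizes among tied solutions, so its guarantees concern the expected cost of that lottery. It also requires a projection onto the convex hull of the solutions, which can be expensive for NP-hard problems. We have not evaluated the method on benchmark data.

## Appendix A. Proofs for Theorems

Throughout, $\Delta_{pred}(\lambda)$ and $\Delta_{dec}(\lambda)$ denote the expectations of the quantities (3) for $M_\lambda$. Logarithms are natural.

### Proof of Proposition 3.2

Fix $x$ and put $d_\lambda=a_\lambda-a_D$, so that $u_\lambda=\lambda d_\lambda$.

*Optimality.* For $a\in\mathcal A$, compare $a_\lambda$ with $a_\lambda+t(a-a_\lambda)$ in (4). Using convexity, dividing by $t$ and letting $t\downarrow0$ gives

$$f(a,y_P)-f(a_\lambda,y_P)+\lambda\langle d_\lambda,a-a_\lambda\rangle\ge0.$$

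This says that $a_\lambda\in S(y_\lambda)$. Now (3) gives

$$\delta_{pred}=\langle y_\lambda-y,u_\lambda\rangle-\tfrac12\|u_\lambda\|^2,\qquad \lambda\delta_{dec}\le\langle y-y_\lambda,u_\lambda\rangle. \tag{7}$$

Adding the two relations proves (6).

*Bounds.* If $a\in S(v)$ and $a'\in S(v')$, adding their optimality inequalities gives

$$\langle v-v',a-a'\rangle\le0. \tag{8}$$

Apply this to $(y_\lambda,a_\lambda)$ and each base pair. We get $\langle u_\lambda-(y_D-y_P),d_\lambda\rangle\le0$ and $\langle u_\lambda,d_\lambda-(a_P-a_D)\rangle\le0$. By Cauchy–Schwarz,

$$\|u_\lambda\|\le\|y_D-y_P\|,\qquad\|d_\lambda\|\le\|a_P-a_D\|. \tag{9}$$

*Continuity.* For $0<\lambda<\mu<\infty$, (8) gives $\langle u_\mu-u_\lambda,d_\mu-d_\lambda\rangle\le0$. Written in terms of $u$ alone or $d$ alone, this becomes

$$
\begin{aligned}
\|u_\mu-u_\lambda\|^2&\le(\mu/\lambda-1)\langle u_\mu-u_\lambda,u_\lambda\rangle,\\
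\|d_\lambda-d_\mu\|^2&\le(\mu/\lambda-1)\langle d_\lambda-d_\mu,d_\mu\rangle.
\end{aligned}
$$

Together with (9), these inequalities prove continuity on $(0,\infty)$. They also show that both inner products are nonnegative, so

$$\|u_\mu-u_\lambda\|^2\le\|u_\mu\|^2-\|u_\lambda\|^2,\qquad \|d_\lambda-d_\mu\|^2\le\|d_\lambda\|^2-\|d_\mu\|^2. \tag{10}$$

*Endpoints.* The norms in (10) are monotone and bounded. Hence $u_\lambda$ is Cauchy as $\lambda\to\infty$, and $d_\lambda$ is Cauchy as $\lambda\to0$. From $u_\lambda=\lambda d_\lambda$ we get $u_0=0$ and $d_\infty=0$. The graph of $S$ is closed, so both limits satisfy (1). Relations (9) and (10) extend to the endpoints.

The bounds (9) remain valid with $y_D$ replaced by any prediction for which $a_D$ is optimal, and with $a_P$ replaced by any point of $S(y_P)$. This gives the descriptions of $M_0$ and $M_\infty$ in Section 3.3.

Proximal maps are continuous, so all these functions of $x$ are measurable. They are square-integrable by (9). ∎

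### Proof of Theorem 3.3

Since $a_D\in S(y_D)$, the bracket in (3) lies between $0$ and $\langle y_\lambda-y_D,a_D-a_\lambda\rangle$. Therefore (9) bounds both quantities in (3) by an integrable function that does not depend on $\lambda$. By dominated convergence, $\Delta_{pred}$ and $\Delta_{dec}$ are continuous on $[0,\infty]$.

The closed set $\{\Delta_{pred}\le0\}$ contains $0$, and the closed set $\{\Delta_{dec}\le0\}$ contains $\infty$. By (6), they cover $[0,\infty]$. This interval is connected, so they intersect.

Suppose that neither endpoint lies in the intersection. Then $\Delta_{dec}(0)>0$ and $\Delta_{pred}(\infty)>0$. In particular, $u_\infty\ne0$ with positive probability. If $u_\lambda(x)=0$ for one $\lambda\in(0,\infty)$, then $a_D(x)\in S(y_P(x))$, which forces $u_\infty(x)=0$. Hence $s(\lambda)>0$, and

$$\Delta_{pred}(\lambda)+\lambda\Delta_{dec}(\lambda)<0\qquad(0<\lambda<\infty).$$

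The open sets $\{\Delta_{pred}<0\}$ and $\{\Delta_{dec}<0\}$ thus cover $(0,\infty)$. The first contains all small $\lambda>0$, because $\Delta_{dec}>0$ there. Likewise, the second contains all large finite $\lambda$. By connectedness they intersect. ∎

### Proof of Corollary 3.4

Strong convexity makes $S$ single-valued and Lipschitz, so both gradient steps are models. It also gives $f(a,y)\ge-C(1+\|y\|^2)$ for some $C$, so both losses are bounded below. The descent lemma and Theorem 3.3 give, for both $i$,

$$\mathcal L_i(\hat y_{k+1})\le\mathcal L_i(\hat y_k)-\frac{\|\nabla\mathcal L_i(\hat y_k)\|^2}{2L_i}.$$

Summing yields

$$\sum_k\sum_i\|\nabla\mathcal L_i(\hat y_k)\|^2\le2\sum_iL_i\big(\mathcal L_i(\hat y_0)-\inf\mathcal L_i\big),$$

which implies the claims. ∎

### Proof of Proposition 3.5

By (2), the decision loss of a model equals $\mathbb Ef(\hat a,\bar y)$. Use $a_\lambda\in S(y_\lambda)$, then the inequality $4\lambda\langle v,w\rangle\le\|v+\lambda w\|^2$, and then (4):

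$$f(a_\lambda,\bar y)-f(\bar a,\bar y)\le\langle\bar y-y_\lambda,a_\lambda-\bar a\rangle\le\frac{\|e_P+\lambda e_D\|^2}{4\lambda}.$$

At the stated $\lambda$, the expectation of the right side is $\|e_P\|_{L^2}\|e_D\|_{L^2}(1+\cos\phi)/2$. ∎

### Proof of Theorem 3.6

**Part (a).** We use two standard facts. Let $\mathcal H$ be a countable class containing $0$, with $|h|\le b$ and $\mathbb Eh^2\le\sigma^2$ for all $h\in\mathcal H$. Let $Z$ be the supremum over $\mathcal H$ of the absolute difference between the sample mean and the mean. Let $\mathcal N(r)$ be the covering number of $\mathcal H$ at radius $r$ in the empirical $L^2$ norm. Symmetrization and Dudley's bound give

$$\mathbb EZ\le\frac C{\sqrt N}\,\mathbb E\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr.$$

Bousquet's inequality gives, with probability at least $1-e^{-t}$,

$$Z\le C\big(\mathbb EZ+\sigma\sqrt{t/N}+bt/N\big).$$

See Boucheron, Lugosi, and Massart (2013, Chapters 11–13). Here and below, $C,C',C''$ are universal constants.

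Let $h_\lambda=\langle y-y_P,u_\lambda\rangle-\frac34\|u_\lambda\|^2$ and $H(\lambda)=\mathbb Eh_\lambda$. We claim that, with probability at least $1-\delta$,

$$|\widehat H(\lambda)-H(\lambda)|\le s(\lambda)/8+\tau\qquad\text{for all }\lambda\in[0,\infty]. \tag{11}$$

After dividing $y-y_P$ and $u_\lambda$ by $B$, we may assume $B=1$. By (9), $\|u_\lambda\|\le1$. Thus $h_0=0$ and $|h_\lambda-h_\mu|\le\frac52\|u_\lambda-u_\mu\|$.

Let $\hat s$ be the sample version of $s$. Both functions are continuous and nondecreasing, and they vanish at $0$. By (10), the empirical $L^2$ distance between $h_\lambda$ and $h_\mu$ is at most $\frac52|\hat s(\lambda)-\hat s(\mu)|^{1/2}$.

For $v>0$, let $\lambda_v$ be the largest $\lambda\in[0,\infty]$ with $s(\lambda)\le v$. Let $Z_v$ be the deviation $Z$ for the class $\{h_\lambda:\lambda\le\lambda_v\}$. By continuity, a countable subclass gives the same supremum.

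Put $\rho=\frac52\hat s(\lambda_v)^{1/2}$. Then $\mathcal N(r)\le1+\rho^2/r^2$ for $r<\rho$, and $\mathcal N(r)=1$ for $r\ge\rho$. The entropy integral is at most $C\rho$, and $\mathbb E\rho\le\frac52\sqrt v$. We may also take $b=\frac52$ and $\sigma=\frac52\sqrt v$. Hence, for $t\ge\log2$, with probability at least $1-e^{-t}$,

$$Z_v\le C\big(\sqrt{vt/N}+t/N\big)\le v/32+C't/N.$$

Apply this with $v_j=2^j/N$ and $t_j=\log(2/\delta)+j$, for all integers $j\ge0$. The failure probabilities sum to less than $\delta$. Since $C'j-2^j/32$ is bounded above, on the good event

$$Z_{v_j}\le v_j/16+C''\log(2/\delta)/N\qquad\text{for all }j.$$

For a given $\lambda$, the least $j$ with $s(\lambda)\le v_j$ satisfies $v_j\le2s(\lambda)+1/N$. This proves (11) for a suitable $C_0$.

Taking expectations in (7) gives

$$\Delta_{pred}=-H-s/4\quad\text{on }[0,\infty],\qquad\lambda\Delta_{dec}\le H-s/4\quad\text{on }(0,\infty).$$

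Since $\widehat H$ is continuous and $\widehat H(0)=0$, we have $\hat\lambda>0$ and $\widehat H(\hat\lambda)\ge-\tau$. So (11) gives $\Delta_{pred}(\hat\lambda)\le2\tau-s(\hat\lambda)/8$.

If $\hat\lambda<\infty$, then $\widehat H(\hat\lambda)=-\tau$, and (11) gives $\hat\lambda\Delta_{dec}(\hat\lambda)\le-s(\hat\lambda)/8$. If $\hat\lambda=\infty$, then $\Delta_{dec}(\hat\lambda)=0$.

**Part (b).** Choose $\mu>0$ with $\mu^2=\frac1{4N}\log\frac1{4\delta}\le\frac14$. Use constant features, $M_P=(-\mu,1)$ and $M_D=(\mu,0)$. Under $\mathbb P_\pm$, the labels are independent signs with mean $\pm\mu$. Let $E$ be the event that the returned model has $\hat a=0$ almost surely.

Under $\mathbb P_+$, the excess decision loss is $\mu\,\mathbb E\hat a$. Therefore $\mathbb P_+(E^c)\le\delta$.

On $E$, condition (1) forces $\hat y\ge0$. Under $\mathbb P_-$, the excess prediction loss is then $\frac12\mathbb E(\hat y+\mu)^2\ge\mu^2/2$. So if $\gamma<\mu^2/2$, we also have $\mathbb P_-(E)\le\delta$.

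The relative entropy between the two sample laws is

$$\mathrm{KL}=N\mu\log\frac{1+\mu}{1-\mu}\le3N\mu^2<\log\frac1{4\delta}.$$

The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $\mathbb P_+(E^c)+\mathbb P_-(E)\ge\frac12e^{-\mathrm{KL}}$. The right side exceeds $2\delta$, a contradiction. Hence $\gamma\ge\mu^2/2$. ∎

### Proof of Theorem 3.7

We first strengthen the cancellation in a single round.

**Lemma A.1.** For any two base pairs and any $w\ge0$, there is $\lambda\in[0,\infty)$ such that $(y_\lambda,a_\lambda)$ satisfies

$$e^{\delta_{pred}}+w\,\delta_{dec}\le1\qquad\text{for all }\|y\|\le1.$$

*Proof.* Put $\sigma=\|u_\lambda\|$, $c=\langle y_\lambda,u_\lambda\rangle$ and $k=\sinh(\sigma)/\sigma$, with $k=1$ if $\sigma=0$. Let $G(\lambda)=ke^{c-\sigma^2/2}$.

Since $|\langle y,u_\lambda\rangle|\le\sigma$, convexity gives $e^{-\langle y,u_\lambda\rangle}\le\cosh\sigma-k\langle y,u_\lambda\rangle$. By (7),

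$$e^{\delta_{pred}}\le e^{c-\sigma^2/2}(\cosh\sigma-kc)-G(\lambda)\langle y-y_\lambda,u_\lambda\rangle.$$

If $\sigma=0$, the first term on the right equals $1$. If $\sigma>0$, its maximum over all real $c$ is attained at $c=\sigma\coth\sigma-1$ and equals

$$k\exp\big(\sigma\coth\sigma-1-\sigma^2/2\big).$$

This is at most $1$, because $k\le e^{\sigma^2/6}$ and $\sigma\coth\sigma\le1+\sigma^2/3$. Using (7) again, we obtain

$$e^{\delta_{pred}}+\lambda G(\lambda)\,\delta_{dec}\le1.$$

The function $G$ does not depend on $y$, and it is continuous and positive on $[0,\infty]$. Therefore $\lambda G(\lambda)$ takes every value in $[0,\infty)$. ∎

**Part (a).** In round $t$, apply the lemma with $w=\exp(-R^{pred}_{t-1})/\epsilon$. Then $\exp(R_t^{pred})+R_t^{dec}/\epsilon$ is nonincreasing, and it starts at $1$. This is the first claim. The bound on $R_t^{pred}$ follows from $R_t^{dec}\ge-t$.

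**Part (b).** Let $W_j$ be a sum of $j$ independent uniform signs. Set

$$L=\sqrt{2T(\Lambda+1)},\qquad\psi_t(r)=\mathbb E\,(r+L+W_{T-t})_+.$$

Each $\psi_t$ is convex and nondecreasing, and $\psi_{t-1}(r)=\frac12[\psi_t(r+1)+\psi_t(r-1)]$. So for $|\xi|\le1$,

$$\psi_t(r+\xi)\le\psi_{t-1}(r)+\xi g_t(r),\qquad g_t(r):=\tfrac12[\psi_t(r+1)-\psi_t(r-1)]\ge0.$$

In round $t$, apply the lemma with $w=\frac2\epsilon g_t(R_{t-1}^{dec})\exp(-R_{t-1}^{pred})$. Then $\exp(R_t^{pred})+\frac2\epsilon\psi_t(R_t^{dec})$ is nonincreasing.

By symmetry and Hoeffding's inequality,

$$\psi_0(0)-L=\mathbb E(W_T-L)_+\le\int_L^\infty e^{-v^2/(2T)}dv\le\sqrt{\pi T/2}\;e^{-\Lambda-1}\le\epsilon/2.$$

Consequently,

$$\exp(R_T^{pred})+\frac2\epsilon\big(R_T^{dec}+L\big)_+\le2+\frac{2L}\epsilon.$$

Dropping the first term gives $R_T^{dec}\le\epsilon$. Dropping the second gives $\exp(R_T^{pred})\le2+4\sqrt\Lambda\,e^\Lambda\le e^2\sqrt\Lambda\,e^\Lambda$.

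**Part (c).** Let $m=\lceil T/\Lambda^2\rceil$ and $\mu=m^{-1/2}$. Then $\Lambda^2\le m\le2T/\Lambda^2$. In every round, the base pairs are $(y_P,a_P)=(-\mu,1)$ and $(y_D,a_D)=(\mu,0)$. The labels $y_t$ are independent signs, with mean $0$ under $\mathbb P_0$ and mean $-\mu$ under $\mathbb P_1$.

Let $b_t$ be the learner's decision in round $t$, averaged over its random choices. It is a function of $y_1,\dots,y_{t-1}$. Call round $t$ *active* if $b_t\ge1/\Lambda$. Let $E$ be the event that at least $m$ rounds are active. Let $\nu$ be the time of the $m$-th active round on $E$, and $T$ otherwise. Then $\nu$ is a stopping time, and $E$ is determined by the labels up to time $\nu$.

*Step 1: many active rounds are unlikely under $\mathbb P_0$.* The process $V_t=\epsilon-\sum_{j\le t}b_jy_j$ is a $\mathbb P_0$-martingale. The decision guarantee says that $V_T\ge0$, so $V_t\ge0$ for all $t$.

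Put $v=\sqrt m/\Lambda\ge1$, and suppose first that $\epsilon<v$. Let $\zeta$ be the first time that $V_t\ge v$, or $T$ if there is none. The probability of reaching $v$ is at most $\epsilon/v$. Since $0\le V_\zeta\le v+1\le2v$,

$$\mathbb E_0\sum_{t\le\zeta}b_t^2\le\mathbb E_0V_\zeta^2\le2v\epsilon.$$

If $E$ occurs and $v$ is never reached, this sum is at least $m/\Lambda^2=v^2$. Markov's inequality now gives

$$\mathbb P_0(E)\le3\epsilon/v\le3\Lambda^2e^{-\Lambda}. \tag{12}$$

This bound is trivial when $\epsilon\ge v$.

*Step 2: the time $\nu$ is large under $\mathbb P_1$.* Put $X=\mathbb E_1\nu/(2m)$. We claim that

$$X\ge\Lambda-2\log\Lambda-6.5. \tag{13}$$

We may assume $X\le\Lambda$. Then $T\,\mathbb P_1(E^c)\le2mX\le4T/\Lambda$, so $\mathbb P_1(E)\ge1-4/\Lambda$.

The relative entropy of one label under $\mathbb P_1$ with respect to $\mathbb P_0$ is

$$\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}\le\frac{\mu^2}2(1+\mu^2).$$

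By the chain rule, the relative entropy of the labels up to time $\nu$ is at most $X(1+\mu^2)\le X+\frac12$. Data processing for the event $E$, together with (12), gives

$$X+\tfrac12\ge\mathbb P_1(E)\big(\Lambda-\log(3\Lambda^2)\big)-\log2\ge\Lambda-4-2\log\Lambda-\log6.$$

This proves (13).

*Step 3: inactive rounds cost accuracy.* By (1), a negative prediction forces the decision $1$. So in an inactive round, $\hat y_t\ge0$ with probability at least $1-1/\Lambda$ over the learner's random choices. At least $\nu-m$ rounds are inactive. Therefore

$$\mathbb E_1R_T^{pred}=\frac12\sum_t\mathbb E_1(\hat y_t+\mu)^2\ge\Big(1-\frac1\Lambda\Big)\Big(X-\frac12\Big)\ge\Lambda-2\log\Lambda-8.$$

Some label sequence has regret at least this average. ∎

### Proof of Theorem 3.8

We prove the contrapositive. Assume that the utopia point is attained for every finitely supported distribution of $y$, with constant features, and for all constant base models.

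Suppose that such a distribution has mean $m$ and that $z$ uniquely minimizes its expected cost. Let $M_P$ predict $m$, and let $M_D$ predict a point at which $z$ is uniquely optimal. A model attaining the utopia point must predict $m$ and choose $z$ almost surely. Hence

$$z\in S(m). \tag{14}$$

Let $K$ be the convex hull of the points $(y,(f(z,y))_z)$ for $y\in\mathcal Y$. A point $(m,v)\in K$ records the mean and the expected costs of a finitely supported distribution. Let $F$ be the affine hull of $K$, and let $U$ be the relative interior of $K$. The projection $\pi(m,v)=m$ maps $F$ onto $\mathbb R^n$, so it is an open map on $F$. Define

$$U_z=\{(m,v)\in U: v_z<v_{z'}\text{ for all }z'\ne z\}.$$

Each $U_z$ is open in $F$. It is nonempty because $z$ is uniquely optimal somewhere and $U$ is dense in $K$.

By (14), $z$ is optimal throughout the open set $\pi(U_z)$. These open sets are pairwise disjoint. Otherwise two analytic cost functions would agree on an open set, hence on $\mathcal Y$, and neither action could be uniquely optimal.

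A tie $v_z=v_{z'}$ defines a proper affine subspace of $F$, possibly empty. A tie among three actions defines an empty set or one of codimension at least two. Indeed, if it defined a hyperplane $\{\ell=0\}$, the three coordinates would have the form $v_z$, $v_z+c'\ell$ and $v_z+c''\ell$. The action with the middle coefficient would then never be uniquely optimal.

It follows that any two cells $U_z$ and $U_{z'}$ are joined by a segment in $U$ that avoids triple ties. On this segment the minimizing action is unique except at finitely many points, and at each of these exactly two actions tie.

Let $(0,w)$ be a direction parallel to $F$, and consider one of these points, with tied actions $z_1,z_2$. If $w_{z_1}\ne w_{z_2}$, small moves in the directions $\pm(0,w)$ enter $U_{z_1}$ and $U_{z_2}$ without changing the projection. This contradicts disjointness. So $w_{z_1}=w_{z_2}$, and following the segment gives $w_z=w_{z'}$.

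Thus $v_z-v_{z'}$ is constant on each fiber of $\pi$ in $F$, so it is an affine function of $m$. Evaluating it at the points that generate $K$ shows that $f(z,\cdot)-f(z',\cdot)$ is affine. ∎

## Appendix B. Settings Details

### B.1 Details in Discrete Problems

Suppose that finitely many actions have distinct cost functions $\langle y,\alpha_z\rangle+\beta_z$. Let $\mathcal A$ be the convex hull of the points $\alpha_z$. Let $\Omega(a)$ be the least expected value of $\beta_z$ over lotteries whose expected $\alpha_z$ equals $a$. This function is convex and polyhedral, so (2) applies.

A minimizing lottery for $a$ has expected cost $f(a,y)$ for every $y$. If $a\in S(\hat y)$, every action in this lottery is optimal for $\hat y$.

The lottery can be supported on vertices of the epigraph of $\Omega$. Each such action $z$ is uniquely optimal for some vector $v_z$. It is therefore uniquely optimal for $(1-\eta)\hat y+\eta v_z$, for every $\eta\in(0,1)$. Drawing $z$ from the lottery and reporting this prediction reproduces the decisions with any exact solver, whatever its rule for ties. The change in prediction loss tends to zero with $\eta$.

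### B.2 Details in Portfolio Optimization Problem

Here $S(\hat y)=-(3\hat y_1,\hat y_2)$. Within the class, the prediction loss is $1+\theta^2$ and the regret is $2\theta^2-2\theta+2$. Their minimizers are $0$ and $1/2$. At $\lambda=1$, (4) gives $y_\lambda=(3/8,1/4)$, with prediction loss $125/128$ and regret $175/128$.

### B.3 Details in Item Selection Problem

The prediction loss is $\frac14[(\theta-1)^2+(2\theta+3/4)^2]$, which is minimized at $\theta=-0.1$. Each model in the class makes the same decision at both values of $x$. Always selecting has regret $1/2$, and never selecting has regret $3/8$. At $\lambda=0.15$, the guided predictions at $x=1,2$ are $0$ and $-0.05$, and the decisions are $2/3$ and $1$. The prediction loss is $0.3725$ and the regret is $1/3$.
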